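# How Many Tokens Does a Spectrum Need? Sharp Energy Bounds for Token Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Token merging speeds up Transformers by replacing groups of tokens with single tokens. PiToMe chooses what to merge with an *energy score*, and its spectral guarantee assumes that the tokens form tight, separated clusters. In that situation the reciprocal scores add up, after normalization, to the number of clusters $\kappa$. This sum is defined for every input, so we ask whether it still determines how many merged tokens the spectrum needs when there are no clusters. We show that it does. To preserve every normalized Laplacian eigenvalue within $\varepsilon$, $\kappa^{\Theta(1/\varepsilon^2)}$ tokens are sufficient and, in the worst case, necessary, whatever the sequence length and embedding dimension. For softmax similarities the answer is $\kappa^{\Theta(1/\varepsilon)}$, and for arbitrary graphs of graph energy $\mathcal E$ it is $(1+\varepsilon\mathcal E)^{\Theta(1/\varepsilon^2)}$. All upper bounds follow from one regularity lemma in operator norm, valid for every weighted graph. Its number of parts is polynomial in the sum of squared eigenvalues, where earlier spectral regularity lemmas give an exponential. It extends Chang's lemma from Cayley graphs of $\mathbb F_2^h$ to all graphs.

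## 1 Introduction

The cost of self-attention is quadratic in the number $N$ of tokens. ToMe [2] lowers it by matching and averaging similar tokens. PiToMe, introduced by Tran et al. [1], first gives each token an energy score $E_i$, which is a soft count of the tokens resembling it. Low-energy tokens are protected and high-energy tokens are merged.

Tran et al. motivate the score by the *graph energy* of spectral graph theory, and they judge a merge by the change in the normalized Laplacian spectrum. They argue that this change vanishes as the tokens collapse onto separated clusters. Their analysis gives no quantitative relation between either kind of energy and the attainable compression.

The clustered case suggests one. Suppose that each object in an image consists of identical tokens, and that tokens of different objects contribute nothing to each other's score. Then $NE_i$ is the size of the object containing token $i$, so
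$$\kappa=\sum_{i=1}^N\frac1{NE_i}$$
is the number of objects. Merging down to $\kappa$ tokens then loses nothing. This leads to our question.

> *For an arbitrary token set, how many merged tokens are needed to preserve the spectrum, given only its energy?*

A natural approach is to quantize the eigenvectors whose eigenvalues exceed $\varepsilon$ in modulus. Their number is only known to be at most $\kappa/\varepsilon^2$, so this leads to a bound exponential in $\kappa$. We show that the correct dependence is polynomial and determine the order of its degree. Our contributions are as follows.

- We prove that every weighted graph has a coarsening with operator-norm error $\varepsilon$ and at most $(1+F)^{O(1/\varepsilon^2)}$ vertices, where $F$ is the sum of its squared normalized adjacency eigenvalues (Theorem 1). Nothing is assumed about clusters, degrees or dimension.
- We determine the logarithm of the worst-case token budget, up to absolute constant factors, in terms of the energy scores and in terms of the graph energy (Theorem 2). The lower bounds apply to every merging rule.
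- We give a polynomial-time randomized procedure attaining the bound in terms of $F$. We also show that one sequence of pairwise merges serves all accuracies at once (Corollary 1).

## 2 Related Work

**Token Merging and Graph Coarsening.** The spectral distance used in [1] comes from Jin, Loukas and JaJa [4], and StructSAM [3] applies it to segmentation models. The guarantees in [4, 5, 6] bound the spectral error of a given coarsening by local merging errors or by a $k$-means cost. We ask how many cells suffice to make the error small on every input.

**Regularity Lemmas.** Frieze and Kannan [7] approximate a dense graph in cut norm with $2^{O(1/\varepsilon^2)}$ parts. The closest result to ours is that of Oveis Gharan and Trevisan [8]; see also [9]. They approximate any graph in cut norm by $O(k/\varepsilon^2)$ cut matrices, where $k\le F$ is the sum of squares of the eigenvalues of modulus above $\varepsilon/2$. The resulting partition has $2^{O(k/\varepsilon^2)}$ parts. Szegedy's eigenvector clustering [10] is likewise exponential in the number of retained eigenvalues. In terms of $F$, we reduce the exponential to a polynomial and obtain the stronger operator norm. Section 4.2 shows that this is impossible in terms of $k$.

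For the cut norm alone, a standard entropy increment in the manner of [11] already gives polynomial dependence on the density. However, a cut-norm bound says nothing about eigenvalues carried by sets of small volume, such as the small objects that PiToMe is meant to protect.

**Large Spectra and Sampling.** Chang's lemma [12] states that the Fourier coefficients of relative size at least $\varepsilon$ of a set of density $p$ in $\mathbb F_2^h$ lie in a subspace of dimension $O(\varepsilon^{-2}\log(1/p))$. Theorem 1 can be read as a version without a group. Our hypercube lower bounds use the entropy argument of [13].

Our construction borrows several tools. Describing a vertex by $O(1/\varepsilon^2)$ random neighbours is Maurey's empirical method [14], used in a similar way by Croot and Sisask [15]. Landmarks are drawn with ridge leverage scores [16] from the determinant-tilted distribution of Dereziński, Liang and Mahoney [17, 18]. Continuous messages are shortened by rejection sampling, as in [19]. These tools give randomized descriptions that are accurate on average. We need one hard partition that is accurate for all test vectors, however localized they are.

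## 3 Methodology

### 3.1 Token Graphs and Their Energies

A graph $\mathcal G$ is a symmetric nonnegative matrix $W\in\mathbb R^{N\times N}$ with positive degrees $d_i=\sum_jW_{ij}$. Loops are allowed. Put
$$D=\operatorname{diag}(d_i),\qquad P=D^{-1}W,\qquad \pi_i=d_i\Big/\sum_jd_j,\qquad A=D^{-1/2}WD^{-1/2}.$$
The normalized Laplacian is $I-A$. From the eigenvalues $1=\mu_1\ge\dots\ge\mu_N\ge-1$ of $A$ we form
$$\mathcal E=\sum_i|\mu_i|,\qquad F=\sum_i\mu_i^2,\qquad \Gamma(\varepsilon)=\sum_i\log\Big(1+\frac{\mu_i^2}{\varepsilon^2}\Big).$$
Here $\mathcal E$ is the normalized graph energy [20]. Since $\log(1+x^2)\le\min\{x^2,|x|\}$,
$$\varepsilon^2\Gamma(\varepsilon)\le\min\{F,\varepsilon\mathcal E\}.\tag{1}$$
Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $x^{\otimes2}=xx^\top$. The letter $C$ denotes an absolute constant that may change from line to line.

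**Token Energy Scores:** For tokens $v_1,\dots,v_N\in\mathbb R^h$, a margin $m\in(0,1)$ and $\alpha\ge0$, the score of [1] is
$$E_i=\frac1N\sum_{j}f_m(\cos(v_i,v_j)),\qquad f_m(x)=\begin{cases}x&x\ge m,\\ \alpha(e^{x-m}-1)&x<m.\end{cases}$$
We count each token as its own neighbour.

**Token Graphs:** We consider three graphs on the tokens.

- The *energy graph* has $W_{ij}=(f_m(\cos(v_i,v_j))+\alpha)/(1+\alpha)$. Its degrees are an increasing affine function of the scores, and $d_i=NE_i$ when $\alpha=0$.
- The *softmax graph* has $W_{ij}=e^{\beta(\cos(v_i,v_j)-1)}$ with $\beta>0$.
- The *cosine-distance graph*, used in [1], has $W_{ij}=1-\cos(v_i,v_j)$.

For weights in $[0,1]$, which covers the first two graphs, define $\kappa=\sum_i1/d_i$. Then
$$F=\sum_{i,j}\frac{W_{ij}^2}{d_id_j}\le\sum_{i,j}\frac{W_{ij}}2\Big(\frac1{d_i^2}+\frac1{d_j^2}\Big)=\kappa.\tag{2}$$

### 3.2 Signature-based Merging

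Bipartite soft matching describes a token by one partner in a set $\mathcal B$. For a target error of order $\gamma$, we describe it by about $\gamma^{-2}$ partners. The exact parameters are in Appendices A.2 and A.3.

**Landmark Selection:** We draw a random set $\mathcal B$ according to the ridge leverage scores of $A$. For the separate objects of Section 1, these scores are proportional to $1/E_i$.

**Token Signatures:** Each token draws a random multiset of landmarks, with rates determined by its similarities to them. We call this multiset its signature.

**Protection and Merging:** We repeat these two steps $\lceil F/\gamma^4\rceil$ times. A token that has a large residual in some repetition is protected. Tokens that rarely obtain a short signature go into one common cell. Every other token picks a repetition at random and is merged with the tokens that have the same repetition and signature.

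### 3.3 Connection between Energy and Spectral Preservation

**Definition 1 (Graph Coarsening).** For a partition $\mathcal P=\{V_1,\dots,V_n\}$ of $[N]$, the coarse graph has weights $W_c[a,b]=\sum_{i\in V_a,\,j\in V_b}W_{ij}$.

**Definition 2 (Graph Lifting).** The lifted graph has weights $W_l[i,j]=W_c[a,b]/(|V_a||V_b|)$ for $i\in V_a$ and $j\in V_b$. Let $\boldsymbol\lambda$ and $\boldsymbol\lambda_l$ be the sorted normalized Laplacian spectra of $W$ and $W_l$, and put $\mathrm{SD}_p(\mathcal P)=\|\boldsymbol\lambda-\boldsymbol\lambda_l\|_p$. The *token budget* $n(\mathcal G,\varepsilon)$ is the least number of cells in a partition with $\mathrm{SD}_\infty\le\varepsilon$.

The lifted graph is that of [1, 4]. Those papers take $p=1$, which Section 4.2 shows is the only exponent for which no bound in terms of graph energy exists.

Let $\Pi$ be the orthogonal projection onto the span of the vectors $D^{1/2}\mathbf 1_{V_a}$, and let $\Delta(\mathcal P)=\|(I-\Pi)A\|$.

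**Lemma 1.** *The normalized adjacency matrix of $W_l$ has the same spectrum as $\Pi A\Pi$, and*
$$\mathrm{SD}_\infty(\mathcal P)\le\|A-\Pi A\Pi\|\le2\Delta(\mathcal P).$$
*Refining $\mathcal P$ does not increase $\Delta$.*

**Theorem 1 (Spectral Regularity).** *For every graph and every $0<\varepsilon\le1$, there is a partition with $\Delta\le\varepsilon/2$ whose number of cells is at most*
$$\big(1+\varepsilon^2\Gamma(\varepsilon)\big)^{C/\varepsilon^2}\le\big(1+\min\{F,\varepsilon\mathcal E\}\big)^{C/\varepsilon^2}.$$

**Theorem 2 (Sharp Token Budgets).** *Let $0<\varepsilon\le1/256$. Up to absolute constant factors, the maximum of $\log n(\mathcal G,\varepsilon)$ over each class below, with $N$ and $h$ unrestricted, is as shown.*

| | Class of graphs | Range | $\max\log n(\mathcal G,\varepsilon)$ |
|---|---|---|---|
| (a) | energy graphs with $\alpha=0$, a given margin $m$, and $\kappa\le\kappa_0$ | $\kappa_0\ge16/m^2$ | $\varepsilon^{-2}\log\kappa_0$ |
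| (b) | softmax graphs with any $\beta$ and $\kappa\le\kappa_0$ | $\kappa_0\ge2$ | $\varepsilon^{-1}\log\kappa_0$ |
| (c) | all graphs with $\mathcal E\le\mathcal E_0$ | $\mathcal E_0\ge4$ | $\varepsilon^{-2}\log(1+\varepsilon\mathcal E_0)$ |
| (d) | cosine-distance graphs | | $\varepsilon^{-1}$ |

*The upper bound in (a) holds for all graphs with weights in $[0,1]$ and $\kappa\le\kappa_0$, and in particular for every $\alpha\ge0$.*

**Corollary 1 (Gradual Merging).** *Every graph has a sequence of $N-1$ pairwise merges with the following property. For every $0<\varepsilon\le1$, the bound $\|A-\Pi A\Pi\|\le\varepsilon$ holds as long as at least $(1+\min\{F,\varepsilon\mathcal E\})^{C/\varepsilon^2}$ cells remain.*

The proofs are in Appendices A and B. Informally, part (a) says that the cluster assumption can be dropped at a polynomial price, and that no merging rule can guarantee a budget proportional to $\kappa$. Part (c) shows a change of regime: the budget grows exponentially with the graph energy up to $\mathcal E\approx1/\varepsilon$, and polynomially afterwards.

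Theorem 1 also controls all cuts. Writing $\operatorname{vol}S=\sum_{i\in S}d_i$ and testing $A-\Pi A\Pi$ on $D^{1/2}\mathbf 1_S$ and $D^{1/2}\mathbf 1_T$ gives
$$\Big|\sum_{i\in S,\,j\in T}W_{ij}-\sum_{a,b}W_c[a,b]\frac{\operatorname{vol}(S\cap V_a)\operatorname{vol}(T\cap V_b)}{\operatorname{vol}V_a\operatorname{vol}V_b}\Big|\le\varepsilon\sqrt{\operatorname{vol}S\operatorname{vol}T}$$
for all vertex sets $S,T$, however small.

## 4 Examples

We use one standard inequality [13]. If $X_1,\dots,X_q$ are independent uniform signs and $Z$ takes at most $n$ values, then Pinsker's inequality and independence give
$$\sum_t\mathbb E\big(\mathbb E[X_t\mid Z]\big)^2\le2\sum_tI(X_t;Z)\le2I(X_1,\dots,X_q;Z)\le2\log n.\tag{3}$$

### 4.1 Cayley Graphs and Chang's Lemma

Consider the Cayley graph of a subset of $\mathbb F_2^h$ of density $p\le1/2$. It has $\kappa=1/p$, and its eigenvectors are the characters. Take the partition of Theorem 1.

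A unit-norm character $\chi$ whose eigenvalue has modulus at least $\varepsilon$ satisfies $\|(I-\Pi)\chi\|\le\Delta/\varepsilon\le1/2$, so $\|\Pi\chi\|^2\ge3/4$. Characters that are linearly independent over $\mathbb F_2$ are independent signs. By (3), an independent family of such characters has at most $\frac83\log n=O(\varepsilon^{-2}\log(1/p))$ members. This is Chang's lemma, up to the constant.

### 4.2 Ablation of the Hypotheses

**Choice of spectral distance.** Compression does not increase the nuclear norm, so $\mathrm{SD}_1\le2\mathcal E$. Hence $\mathrm{SD}_p^p\le2\mathcal E\cdot\mathrm{SD}_\infty^{p-1}$, and Theorem 1 gives a budget independent of $N$ for every $p>1$.

This fails at $p=1$. The cosine-distance graph of $N$ orthogonal tokens has $\mathcal E=2$, and $A$ acts as $-1/(N-1)$ on $\mathbf 1^\perp$. Every partition into $n$ cells therefore has $\mathrm{SD}_1=(N-n)/(N-1)$.

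**Small eigenvalues.** The softmax graph in Appendix B.3 has only $h+1$ eigenvalues of modulus above $\varepsilon/2$, yet it needs $e^{h/4}$ cells. So no polynomial bound can depend on the large eigenvalues alone.

**Nonnegative weights.** Let $Q$ project onto the linear functions on $\{\pm1\}^h$. The signed matrix $4\varepsilon Q$ has $F=16\varepsilon^2h$. Preserving its eigenvalues within $\varepsilon$ by block averaging forces $\operatorname{tr}\Pi Q\ge3h/4$. By (3), this takes $e^{\Omega(F/\varepsilon^2)}$ cells. The polynomial bound thus depends on nonnegativity.

## 5 Conclusion

The energy scores of a token set bound the number of merged tokens that its spectrum needs, with no cluster assumption. The worst-case budget is polynomial in $\kappa$, with degree of order $\varepsilon^{-2}$ for thresholded similarities and $\varepsilon^{-1}$ for softmax similarities. Graph energy gives a second sharp bound.

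**Limitations and Future Works.** The results concern one fixed graph. They do not address downstream accuracy or the movement of tokens between layers, and we report no experiments. Our constants are too large for current sequence lengths, and the procedure is slower than bipartite soft matching. The lower bound in (a) uses embedding dimension $N$. The best constants in the exponents remain open.

## References

[1] H.-C. Tran, D. M. H. Nguyen, et al. Accelerating Transformers with spectrum-preserving token merging. NeurIPS, 2024.

[2] D. Bolya et al. Token merging: your ViT but faster. ICLR, 2023.

[3] D. M. H. Nguyen et al. StructSAM: structure- and spectrum-preserving token merging for Segment Anything models. arXiv:2603.07307.

[4] Y. Jin, A. Loukas, J. JaJa. Graph coarsening with preserved spectral properties. AISTATS, 2020.

[5] A. Loukas. Graph reduction with spectral and cut guarantees. JMLR, 2019.

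[6] Y. Chen, R. Yao, Y. Yang, J. Chen. A Gromov–Wasserstein geometric view of spectrum-preserving graph coarsening. ICML, 2023.

[7] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[8] S. Oveis Gharan, L. Trevisan. A new regularity lemma and faster approximation algorithms for low threshold rank graphs. arXiv:1212.1831.

[9] G. Bodwin, S. Vempala. A unified view of graph regularity via matrix decompositions. arXiv:1911.11868.

[10] B. Szegedy. Limits of kernel operators and the spectral regularity lemma. arXiv:1003.5588.

[11] T. Tao. Szemerédi's regularity lemma revisited. Contrib. Discrete Math., 2006.

[12] M.-C. Chang. A polynomial bound in Freiman's theorem. Duke Math. J., 2002.

[13] R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. SIAM J. Discrete Math., 2014.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'analyse fonctionnelle, 1980–81.

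[15] E. Croot, O. Sisask. A probabilistic technique for finding almost-periods of convolutions. GAFA, 2010.

[16] A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS, 2015.

[17] M. Dereziński, F. Liang, M. Mahoney. Bayesian experimental design using regularized determinantal point processes. AISTATS, 2020.

[18] M. Dereziński, F. Liang, M. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. arXiv:1912.04533.

[19] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory, 2010.

[20] M. Cavers, S. Fallat, S. Kirkland. On the normalized Laplacian energy and general Randić index $R_{-1}$ of graphs. Linear Algebra Appl., 2010.

[21] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. Probab. Surveys, 2006.

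## Appendix A. Proof of Theorem 1

### A.1 Sketch of Proof

The *profile* of vertex $i$ is $k_i=Ae_i/\sqrt{\pi_i}$. It satisfies
$$k_i[j]=\frac{P_{ij}}{\sqrt{\pi_j}},\qquad\sum_i\pi_ik_i^{\otimes2}=A^2.$$
Let $\bar k_V$ be the $\pi$-weighted mean of the profiles in a set $V$. For $i$ in a cell $V$, row $i$ of $\Pi A$ is $\sqrt{\pi_i}\,\bar k_V^\top$. Hence
$$A(I-\Pi)A=\sum_{V\in\mathcal P}\sum_{i\in V}\pi_i(k_i-\bar k_V)^{\otimes2},\tag{4}$$
and this matrix has norm $\Delta^2$. Moreover, for every vector $c$,
$$\sum_{i\in V}\pi_i(k_i-\bar k_V)^{\otimes2}\preceq\sum_{i\in V}\pi_i(k_i-c)^{\otimes2},\tag{5}$$
because the difference is $\pi(V)(\bar k_V-c)^{\otimes2}$. We first approximate the profiles in expectation.

**Definition 3.** An *$(L,\gamma)$-code* is a random set $U\subseteq[N]$ with random vectors $(c_i)_{i\in U}$ such that:

1. in every outcome, the $c_i$ take at most $L$ distinct values;
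2. $\Pr(i\in U)\ge1/2$ for every $i$;
3. $\mathbb E\sum_{i\in U}\pi_i(k_i-c_i)^{\otimes2}\preceq\gamma^2I$.

For $0<\gamma\le1$, write
$$b=\gamma^{-2},\qquad\Gamma=\Gamma(\gamma),\qquad R=\sum_i\frac{\mu_i^2}{\mu_i^2+\gamma^2}.$$
From $\mu_i^2+\gamma^2\le2$, $x/(1+x)\le\log(1+x)$ and $\mu_1=1$, we get
$$F\le2R\le2\Gamma,\qquad\Gamma\ge\log(1+b).\tag{6}$$

Proposition 1 turns a code into a partition. Propositions 2 and 3 supply codes for large and for small $\Gamma$. Each holds for every $0<\gamma\le1$.

**Proposition 1.** *If an $(L,\gamma)$-code exists, then some partition with at most $5F^3\gamma^{-8}L$ cells has $\Delta\le4\gamma$.*

**Proposition 2.** *Every graph has an $(L,\gamma)$-code with $L\le(e(1+R/b))^{8b}$.*

**Proposition 3.** *Every graph has an $(L,4\gamma)$-code with $L\le e^{C\Gamma}$.*

*Proof of Theorem 1.* Take $\gamma=\varepsilon/32$. Both codes are $(L,4\gamma)$-codes. Proposition 1 and (6) give a partition with $\Delta\le16\gamma=\varepsilon/2$ and $n\le40\Gamma^3b^4L$.

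If $\Gamma\le b$, Proposition 3 and (6) give $\log n\le C\Gamma\le Cb\log(1+\Gamma/b)$. If $\Gamma>b$, Proposition 2 gives
$$\log n\le\log40+7\log b+3\log(\Gamma/b)+8b\big(1+\log(1+\Gamma/b)\big)\le Cb\log(1+\Gamma/b).$$
Since $x\log(1+\mu^2/x)$ is nondecreasing in $x>0$, we have $\Gamma/b=\gamma^2\Gamma(\gamma)\le\varepsilon^2\Gamma(\varepsilon)$. This proves the first bound, and (1) gives the second. ∎

### A.2 Proof of Proposition 1

Group the vertices of $U$ by the value of $c_i$, and replace that value by the mean profile of the group. By (5), we still have an $(L,\gamma)$-code. Put $r_i=\sqrt{\pi_i}(k_i-c_i)$ for $i\in U$ and $r_i=0$ otherwise, and let $M=\sum_ir_i^{\otimes2}$. Taking $c=0$ in (5) gives $0\preceq M\preceq A^2\preceq I$. Thus $\|M\|_F^2\le\operatorname{tr}M\le F$.

Draw $J=\lceil F/\gamma^4\rceil$ independent copies of the code, indexed by a superscript $t$. The average $\bar M$ of the matrices $M^t$ satisfies
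$$\mathbb E\|\bar M\|\le\|\mathbb EM\|+\big(\mathbb E\|\bar M-\mathbb EM\|_F^2\big)^{1/2}\le\gamma^2+\sqrt{F/J}\le2\gamma^2.\tag{7}$$
We form three kinds of cells.

*Lost vertices.* A vertex is lost if it lies in fewer than $J/4$ of the sets $U^t$. By Chebyshev's inequality, this has probability at most $4/J$. All lost vertices form one cell, and
$$\mathbb E\sum_{i\text{ lost}}\pi_i\|k_i\|^2\le4F/J\le4\gamma^2.\tag{8}$$

*Protected vertices.* A remaining vertex becomes a singleton if $\|r_i^t\|^2>\gamma^4/F$ for some $t$. Since $\sum_{t,i}\|r_i^t\|^2\le JF$, there are at most $JF^2/\gamma^4$ such vertices.

*Merged vertices.* Every other vertex $i$ independently picks $t(i)$ uniformly among the copies with $i\in U^t$. Vertices with the same pair $(t(i),c_i^{t(i)})$ form a cell. This gives at most $JL$ cells.

Let $Z=\sum_i(r_i^{t(i)})^{\otimes2}$, summed over the merged vertices, and let $\mathbb E'$ be expectation over the choices $t(i)$. Each choice has probability at most $4/J$, so $\mathbb E'Z\preceq4\bar M$. By independence,
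$$\mathbb E'\|Z-\mathbb E'Z\|_F^2\le\sum_i\mathbb E'\|r_i^{t(i)}\|^4\le\frac{\gamma^4}F\operatorname{tr}\mathbb E'Z\le4\gamma^4.$$
Together with (7), this gives $\mathbb E\|Z\|\le10\gamma^2$.

By (4) and (5), $A(I-\Pi)A\preceq Z+\sum_{i\text{ lost}}\pi_ik_i^{\otimes2}$. With (8) we obtain $\mathbb E\Delta^2\le14\gamma^2$, so $\Delta\le4\gamma$ with probability at least $1/8$. Since $J\le2F/\gamma^4$, the number of cells is always at most $1+JF^2/\gamma^4+JL\le5F^3\gamma^{-8}L$. ∎

### A.3 Proof of Proposition 2

*Landmarks.* Let $a_j=Ae_j$, $H=I+bA^2$ and $\tau_j=b\,a_j^\top H^{-1}a_j$. Then $0<\tau_j<1$ and $\sum_j\tau_j=R$. For $\mathcal B\subseteq[N]$, let $\Lambda$ be the diagonal matrix with entries $b/\tau_j$ on $\mathcal B$ and $0$ elsewhere. Put
$$H_{\mathcal B}=I+A\Lambda A=I+\sum_{j\in\mathcal B}\frac b{\tau_j}a_j^{\otimes2}.$$

Let $\Pr_0$ include each $j$ in $\mathcal B$ independently with probability $\tau_j$, so that $\mathbb E_0H_{\mathcal B}=H$. Each summand has rank one, so every minor of $H_{\mathcal B}$ is affine in the coefficient of each summand. By independence, $\mathbb E_0\det H_{\mathcal B}=\det H$ and $\mathbb E_0\operatorname{adj}H_{\mathcal B}=\operatorname{adj}H$.

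Following [17], draw $\mathcal B$ with probability $\Pr_0(\mathcal B)\det H_{\mathcal B}/\det H$. Then
$$\mathbb EH_{\mathcal B}^{-1}=H^{-1},\qquad\Pr(j\in\mathcal B)=\tau_j\frac{\det\big(H+(\tau_j^{-1}-1)b\,a_j^{\otimes2}\big)}{\det H}=\tau_j(2-\tau_j)\le2\tau_j.\tag{9}$$

*Signatures.* Given $\mathcal B$, let $S_{ij}$, for $i\in[N]$ and $j\in\mathcal B$, be independent Poisson variables with means $bP_{ij}/\tau_j$. Set $z_i[j]=\tau_jS_{ij}/(b\sqrt{\pi_j})$ for $j\in\mathcal B$ and $z_i[j]=0$ otherwise. Define
$$c_i=Tz_i,\qquad T=AH_{\mathcal B}^{-1}A\Lambda.$$

*Error.* Condition on $\mathcal B$. For $j\in\mathcal B$, the coordinate $z_i[j]$ has mean $k_i[j]$ and variance $\tau_jP_{ij}/(b\pi_j)$. In particular, $c_i$ has mean $Tk_i$. Because $(I-T)A=AH_{\mathcal B}^{-1}$, the bias term is
$$\sum_i\pi_i(k_i-Tk_i)^{\otimes2}=(I-T)A^2(I-T)^\top=AH_{\mathcal B}^{-2}A.$$
Stationarity, $\sum_i\pi_iP_{ij}=\pi_j$, gives $\sum_i\pi_i\operatorname{Cov}(\Lambda z_i)=\Lambda$. The variance term is therefore
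$$\sum_i\pi_i\operatorname{Cov}(c_i)=AH_{\mathcal B}^{-1}(A\Lambda A)H_{\mathcal B}^{-1}A=A\big(H_{\mathcal B}^{-1}-H_{\mathcal B}^{-2}\big)A.$$
Adding the two terms and averaging over $\mathcal B$ by (9), we get
$$\mathbb E\sum_{i=1}^N\pi_i(k_i-c_i)^{\otimes2}=AH^{-1}A\preceq\gamma^2I.$$

*Size.* Put $i$ in $U$ if $|\mathcal B|\le8R$ and $\sum_jS_{ij}\le8b$. By (9), these two quantities have means at most $2R$ and $2b$. Markov's inequality gives $\Pr(i\in U)\ge1/2$. Restricting the error sum to $U$ only decreases it.

Given $\mathcal B$, the vector $c_i$ is determined by the signature $(S_{ij})_{j\in\mathcal B}$. With $s=\lfloor8b\rfloor$, the number of signatures on $U$ is at most
$$\binom{\lfloor8R\rfloor+s}{s}\le\big(e(1+8R/s)\big)^s\le\big(e(1+R/b)\big)^{8b}.\qquad∎$$

*Running time.* The probability of $\mathcal B$ is proportional to the $\mathcal B$-principal minor of $\operatorname{diag}(\tau)+bA^2$, divided by $\prod_{j\in\mathcal B}(1-\tau_j)$. This is a determinantal point process, which can be sampled in polynomial time [21]. Also $R/b\le F\le N$. So Propositions 1 and 2 produce $(1+F)^{O(1/\varepsilon^2)}$ cells with a number of arithmetic and sampling operations polynomial in $N$ and $1/\varepsilon$.

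### A.4 Proof of Proposition 3

We add Gaussian noise to each profile at a scale adapted to its size. Profiles can have arbitrarily many different scales, so we first discard most scales.

Let $\Sigma=A^2+\gamma^2I$ and $\psi_i=2k_i^\top\Sigma^{-1}k_i$. Then $\psi_i\ge\|k_i\|^2>0$ and $\sum_i\pi_i\psi_i=2R$. For $\ell\in\mathbb Z$, put
$$X_\ell=\{i:2^\ell\le\psi_i<2^{\ell+1}\},\qquad w_\ell=\sum_{i\in X_\ell}\pi_i\psi_i.$$
Call the class $X_\ell$ and its vertices *light* if $w_\ell\le\gamma^6/(12R)$, and *heavy* otherwise. There are at most $24R^2b^3$ heavy classes.

**Lemma 2.** $\sum_{i\text{ light}}\pi_ik_i^{\otimes2}\preceq9\gamma^2I$.

The proof is in Appendix A.5. We put every light vertex in $U$, with $c_i=0$.

For $i$ in a heavy class $X_\ell$, define
$$t_\ell=2^\ell/R,\qquad p_i=\mathcal N(k_i,t_\ell\gamma^2I),\qquad\nu_\ell=\mathcal N(0,t_\ell\Sigma).$$
Since $\operatorname{tr}(\gamma^2\Sigma^{-1})=N-R$ and $\psi_i/(2t_\ell)\le R$,
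$$\mathrm{KL}(p_i\,\|\,\nu_\ell)=\frac12\Big(\operatorname{tr}(\gamma^2\Sigma^{-1})-N+\frac{\psi_i}{2t_\ell}+\Gamma\Big)\le\frac\Gamma2.$$
Let $\rho_i=dp_i/d\nu_\ell$. Under $p_i$, the negative part of $\log\rho_i$ has mean at most $\mathbb E_{p_i}[1/\rho_i]=1$, so the positive part has mean at most $\Gamma/2+1$. With $q=e^{2\Gamma+4}$, Markov's inequality gives $p_i(\rho_i\le q)\ge3/4$.

For each heavy class, draw a list of $\lceil2q\rceil$ independent samples from $\nu_\ell$. Vertex $i\in X_\ell$ scans this list and accepts a sample $z$ with probability $\rho_i(z)\mathbf 1[\rho_i(z)\le q]/q$. If it accepts any sample, it joins $U$, and $c_i$ is the first one accepted.

Each trial succeeds with probability at least $3/(4q)$, so $\Pr(i\in U)\ge1-e^{-3/2}>1/2$. Given $i\in U$, the law of $c_i$ is $p_i$ conditioned on $\rho_i\le q$. Hence
$$\mathbb E\big[\mathbf 1_{i\in U}(k_i-c_i)^{\otimes2}\big]\preceq\tfrac43t_\ell\gamma^2I\preceq\tfrac{4\psi_i}{3R}\gamma^2I.$$
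Summing with weights $\pi_i$ and adding Lemma 2 bounds the total error by $(\frac83+9)\gamma^2I\preceq(4\gamma)^2I$. Finally, $L\le1+24R^2b^3\lceil2q\rceil\le e^{C\Gamma}$ by (6). ∎

### A.5 Proofs of Technical Results

**Proof of Lemma 1.** Let $A_c$ be the normalized adjacency matrix of $W_c$. Both matrices in the first claim have the form $OA_cO^\top$, where $O$ has orthonormal columns. These columns are $\mathbf 1_{V_a}/\sqrt{|V_a|}$ for the lifted graph and $D^{1/2}\mathbf 1_{V_a}/\sqrt{\operatorname{vol}V_a}$ for $\Pi A\Pi$. So the spectra agree.

The two inequalities follow from Weyl's inequality and from $A-\Pi A\Pi=(I-\Pi)A+\Pi A(I-\Pi)$. Refinement increases $\Pi$ in the semidefinite order, so it decreases $A(I-\Pi)A$. ∎

**Proof of Lemma 2.** We must show that the light rows of $A$ form a matrix of norm at most $3\gamma$. Let $g_{ij}=P_{ij}/\pi_j$, which is symmetric in $i$ and $j$. Then
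$$A_{ij}=\sqrt{\pi_i\pi_j}\,g_{ij}=\sqrt{P_{ij}P_{ji}},\qquad\sum_jP_{ij}g_{ij}=\|k_i\|^2\le\psi_i.$$
Split $A=A_1+A_2+A_3$. The matrix $A_1$ keeps the entries with $g_{ij}>\psi_i/\gamma^2$, the matrix $A_2$ keeps the remaining entries with $g_{ij}>\psi_j/\gamma^2$, and $A_3$ keeps the rest.

By Markov's inequality, the entries kept in row $i$ of $A_1$ have total $P_{ij}$-mass at most $\gamma^2$. Cauchy–Schwarz gives $(A_1x)_i^2\le\gamma^2\sum_jP_{ji}x_j^2$, and summing over $i$ gives $\|A_1\|\le\gamma$. Since $0\le A_2\le A_1^\top$ entrywise, also $\|A_2\|\le\gamma$.

An entry kept in $A_3$, with $i\in X_\ell$ and $j\in X_{\ell'}$, satisfies
$$g_{ij}^2\le\gamma^{-4}\min\{\psi_i,\psi_j\}^2\le\gamma^{-4}\psi_i\psi_j\,2^{1-|\ell-\ell'|}.$$
The light rows of $A_3$ therefore have squared Frobenius norm at most
$$\gamma^{-4}\sum_{\ell'}w_{\ell'}\sum_{\ell\text{ light}}w_\ell\,2^{1-|\ell-\ell'|}\le\gamma^{-4}\cdot2R\cdot\frac{\gamma^6}{12R}\cdot6=\gamma^2.$$
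The triangle inequality finishes the proof. ∎

**Proof of Corollary 1.** The function $\Phi(\varepsilon)=\varepsilon^{-2}\log(1+\min\{F,\varepsilon\mathcal E\})$ satisfies $\Phi(\varepsilon/2)\ge2\Phi(\varepsilon)$. Let $\mathcal Q_j$ be the common refinement of the partitions of Theorem 1 at accuracies $1,\frac12,\dots,2^{-j}$. Then $\Delta(\mathcal Q_j)\le2^{-j-1}$ and $\log|\mathcal Q_j|\le2C\Phi(2^{-j})$.

Extend the chain $(\mathcal Q_j)$ to a maximal chain of partitions, which is a sequence of pairwise merges. Given $\varepsilon$, choose $j$ with $2^{-j}\le\varepsilon<2^{1-j}$, so that $\Phi(2^{-j})\le4\Phi(\varepsilon)$. Every member of the chain with at least $e^{8C\Phi(\varepsilon)}$ cells refines $\mathcal Q_j$, and Lemma 1 applies. ∎

## Appendix B. Proof of Theorem 2

### B.1 Upper Bounds

Part (c) is immediate from Theorem 1, and part (a) follows with (2).

For (d), the matrix $W$ is $\mathbf 1\mathbf 1^\top$ minus a Gram matrix. So $\mu_1=1$ is the only positive eigenvalue of $A$. Since $\operatorname{tr}A=0$, we have $\mathcal E=2$, and Theorem 1 gives $\log n\le C/\varepsilon$.

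For (b), scale the tokens to unit length. Then $W_{ij}=e^{-\beta\|v_i-v_j\|^2/2}$ is a constant multiple of
$$\int e^{-\beta\|z-v_i\|^2}e^{-\beta\|z-v_j\|^2}\,dz.$$
The convex cone generated by the matrices $uu^\top$ with $u\ge0$ is closed. Hence $W=UU^\top$ for a finite nonnegative matrix $U$ with no zero column.

Form a bipartite graph between the tokens and the columns $z$ of $U$, with weights $U_{iz}\sum_jU_{jz}$. Token $i$ has degree $d_i$, and column $z$ has degree $(\sum_jU_{jz})^2$. The off-diagonal block of its normalized adjacency matrix is thus $Y=D^{-1/2}U$, and $YY^\top=A$. Its squared eigenvalues sum to $2\operatorname{tr}A=2\kappa$.

Apply Theorem 1 to this graph at accuracy $\sqrt\varepsilon$, and split every cell by side. This partitions the tokens into at most $(1+2\kappa)^{C/\varepsilon}$ cells, with $\|(I-\Pi)Y\|^2\le\varepsilon$. Up to zeros, the positive semidefinite matrices $A$ and $\Pi A\Pi$ have the spectra of $Y^\top Y$ and $Y^\top\Pi Y$. The latter two differ by at most $\varepsilon$ in norm, so $\mathrm{SD}_\infty\le\varepsilon$. ∎

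### B.2 Lower Bounds in (a) and (c)

For integers $1\le s\le K/2$ and $0<\theta\le1$, define a bipartite graph $\mathcal G(K,s,\theta)$ with $N/2$ vertices on each side. Left vertices are labelled by $s$-subsets of $[K]$, and right vertices by elements of $[K]$. On each side all labels occur equally often, and $N$ can be arbitrarily large. The weight between labels $S$ and $y$ is
$$\theta\mathbf 1[y\in S]+(1-\theta)s/K.$$

This graph is regular, and the off-diagonal block $Y$ of $A$ has entries
$$\frac2N\Big(1+\frac{\theta K}s\Big(\mathbf 1[y\in S]-\frac sK\Big)\Big).$$
For uniform $S$, the covariance of $\mathbf 1_S$ is a multiple of the projection onto $\mathbf 1^\perp$, with trace $s-s^2/K$. Hence the nonzero singular values of $Y$ are $1$ and, with multiplicity $K-1$,
$$\sigma=\theta\sqrt{\frac{K-s}{s(K-1)}}\in\Big[\frac\theta{\sqrt{2s}},\frac\theta{\sqrt s}\Big].$$

**Lemma 3.** *Every partition of $\mathcal G(K,s,\theta)$ with $\mathrm{SD}_\infty\le\sigma/64$ has $n\ge(K/s)^{s/4}$ cells.*

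*Proof.* The top $K$ eigenvalues of $\Pi A\Pi$ are at least $63\sigma/64$, and the first equals $1$. In particular $n\ge K\ge2$. Refine the partition by making every right vertex a singleton. By the Courant–Fischer theorem, these $K$ eigenvalues do not decrease. They are now singular values of $\Pi_LY$, where $\Pi_L$ averages over the at most $n$ left cells. Thus
$$\|\Pi_LY\|_F^2\ge1+\tfrac{31}{32}(K-1)\sigma^2.$$

Let $S$ and $Z$ be the label and cell of a uniform left vertex, and put $c=\mathbb E[\mathbf 1_S\mid Z]$. The formula for $Y$ gives
$$\|\Pi_LY\|_F^2=1+\frac{\theta^2K}{s^2}\Big(\mathbb E\|c\|^2-\frac{s^2}K\Big),\qquad(K-1)\sigma^2=\frac{\theta^2K}{s^2}\Big(s-\frac{s^2}K\Big).$$
It follows that $\mathbb E\|c\|^2\ge31s/32$.

Let $T_Z$ index the $s$ largest coordinates of $c$. Since $c\in[0,1]^K$ has coordinate sum $s$, we have $\langle c,\mathbf 1_{T_Z}\rangle\ge\|c\|^2$. So $\mathbb E|S\setminus T_Z|\le s/32$, and $|S\setminus T_Z|\le s/16$ with probability at least $1/2$.

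On the other hand, for a fixed $s$-set $T$ and $j=\lfloor s/16\rfloor$,
$$\Pr(|S\setminus T|\le j)\le\binom sj\Big(\frac sK\Big)^{s-j}\le(16e)^{s/16}\Big(\frac sK\Big)^{15s/16}\le\Big(\frac sK\Big)^{s/2},$$
where the last step uses $16e\le2^6\le(K/s)^6$. A union bound over the cells gives $n^2\ge2n\ge(K/s)^{s/2}$. ∎

Put $s_0=\lfloor(128\varepsilon)^{-2}\rfloor$, which is of order $\varepsilon^{-2}$.

**Part (c).** Take
$$K=\lfloor\mathcal E_0/(512\varepsilon)\rfloor\ge2,\qquad s=\min\{s_0,\lfloor K/2\rfloor\},\qquad\theta=128\varepsilon\sqrt s\le1.$$
Then $90\varepsilon\le\sigma\le128\varepsilon$. The graph energy is $2+2(K-1)\sigma\le2+\mathcal E_0/2\le\mathcal E_0$, and Lemma 3 gives $\log n(\mathcal G,\varepsilon)\ge\frac s4\log(K/s)$.

If $s=\lfloor K/2\rfloor$, this is $\Omega(\mathcal E_0/\varepsilon)$, and $\mathcal E_0/\varepsilon\ge\varepsilon^{-2}\log(1+\varepsilon\mathcal E_0)$. If $s=s_0$, then $K/s\ge\max\{2,16\varepsilon\mathcal E_0\}\ge1+\varepsilon\mathcal E_0$. In both cases the claimed bound follows. ∎

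**Part (a).** Take $s=s_0$, $\theta=1$ and $K=s\lfloor m\kappa_0/2\rfloor$. Then $K/s\ge m\kappa_0/4\ge\sqrt{\kappa_0}\ge2$ and $\sigma\ge90\varepsilon$. Let $W_0$ be the $0/1$ adjacency matrix of $\mathcal G(K,s,1)$, whose degree is $d=Ns/(2K)$.

For small $t>0$, the matrix
$$(1-m+t)I+(m-t)\mathbf 1\mathbf 1^\top+2tW_0$$
is positive definite with unit diagonal, so it is the Gram matrix of $N$ unit tokens. Their cosines are $m+t$ on edges and $m-t$ on non-edges. With $\alpha=0$, their energy graph is $I+(m+t)W_0$, and
$$\kappa\le\frac N{md}=\frac{2K}{ms}\le\kappa_0.$$

This graph and $W_0$ are both regular, so a partition defines the same $\Pi$ for both. Their normalized adjacency matrices differ by at most $2/(md)$ in norm. A partition with $\mathrm{SD}_\infty\le\varepsilon$ for the energy graph therefore has $\mathrm{SD}_\infty\le\varepsilon+4/(md)$ for $W_0$. For large $N$, this is at most $\sigma/64$. Lemma 3 now gives $n\ge\kappa_0^{s_0/8}$. ∎

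### B.3 Lower Bounds in (b) and (d)

Take the tokens to be all of $\{\pm1\}^h$, and let $Q$ project onto the span of the $h$ coordinate functions. Both graphs are regular. Applying (3) with $Z$ the cell of a uniform token gives
$$\operatorname{tr}\Pi Q\le2\log n.\tag{10}$$

**Part (b).** Choose $\beta$ so that $\rho:=\tanh(\beta/h)=4\varepsilon$. Then $A$ is the $h$-th tensor power of a $2\times2$ matrix with eigenvalues $1$ and $\rho$. Hence $\kappa=\operatorname{tr}A=(1+\rho)^h$, and $A\preceq\rho^2I+\rho Q$ on $\mathbf 1^\perp$.

Suppose that $\mathrm{SD}_\infty\le\varepsilon$. Then $\Pi A\Pi$ has $h$ orthonormal eigenvectors in $\mathbf 1^\perp$ with eigenvalues at least $3\rho/4$, and they lie in the range of $\Pi$. Summing their Rayleigh quotients gives
$$3\rho h/4\le\rho^2h+\rho\operatorname{tr}\Pi Q.$$
So $\operatorname{tr}\Pi Q\ge h/2$, and (10) gives $\log n\ge h/4$. The choice $h=\lfloor\log\kappa_0/(4\varepsilon)\rfloor$ ensures $\kappa\le\kappa_0$ and proves the bound. ∎

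**Part (d).** Here $A=\mathbf 1\mathbf 1^\top/N-Q/h$. Take $h=\lfloor1/(2\varepsilon)\rfloor$. If $\mathrm{SD}_\infty\le\varepsilon$, then $\Pi Q\Pi$ has $h$ eigenvalues that are at least $1/2$. By (10), $\log n\ge h/4$. ∎
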